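\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MDS}{\operatorname{MDS}}
\newcommand{\eps}{\varepsilon}

\title{The List Decoding Radius of Higher Order MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher order MDS codes ($\MDS(\ell)$ codes) are the row codes of maximally recoverable tensor codes with one parity check per column. Their duals are optimally list decodable, and approach capacity as $\ell$ grows. However, $\MDS(\ell)$ is not preserved by duality when $\ell\ge4$. We ask how well the codes themselves can be list decoded in the worst case.

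We determine the exact radius $\delta_\ell(R)$ for every fixed order $\ell$ and every fixed rate $R\in(0,1)$. Below $\delta_\ell(R)$, every linear $\MDS(\ell)$ code has lists of constant size. At any fixed relative radius above it, some $\MDS(\ell)$ codes of length $n$, over fields of characteristic two and size $2^{O(\ell n)}$, have lists of size $2^{n^{\Omega(1)}}$. The radius $\delta_2$ is the Johnson radius, $\delta_3$ is larger at every rate, and $\delta_4$ is larger still when $R>5/16$. No higher order helps: $\delta_\ell=\delta_4$ for all $\ell\ge4$. For $R\ge0.603$ this radius is $\frac{5\sqrt{10}-13}{4}(1-R)\approx0.703(1-R)$, whereas capacity is $1-R$. The main tool is a theorem that embeds low-dimensional codes of large higher order distance into $\MDS(\ell)$ codes.
\end{abstract}

\section{Introduction}

A linear code is MDS if the columns of its generator matrix are in general position. Brakensiek, Gopi and Makam~\cite{BGM22} strengthened this requirement by asking that spans of columns also intersect generically. For a $k\times n$ matrix $V$ and $A\subseteq[n]$, write $V_A$ for the span of the columns indexed by $A$.

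\begin{definition}[\cite{BGM22}]
Let $\ell\ge2$. An $(n,k)$-code with generator matrix $V$ is $\MDS(\ell)$ if
\[
\dim(V_{A_1}\cap\dots\cap V_{A_\ell})=\dim(G_{A_1}\cap\dots\cap G_{A_\ell})
\]
for all $A_1,\dots,A_\ell\subseteq[n]$, where $G$ is a generic $k\times n$ matrix.
\end{definition}

The case $\ell=2$ is the ordinary MDS property. The motivation came from storage: the tensor product of a code $C$ with the parity check code of length $\ell$ is maximally recoverable (MR) exactly when $C$ is $\MDS(\ell)$~\cite{BGM22}. Soon afterwards these codes became central to list decoding. If $C^\perp$ is $\MDS(\ell)$ and $C$ has rate $R$, then $C$ is list decodable from relative radius $(1-1/\ell)(1-R)$ with list size $\ell-1$~\cite{BGM23}. This radius tends to the capacity $1-R$.

The storage theorem has a hypothesis on $C$, and the list decoding theorem has a hypothesis on $C^\perp$. These are different hypotheses. It was shown in~\cite{BGM22} that duality preserves $\MDS(3)$ but not $\MDS(4)$, and that a weaker property, called cycle-$\MDS(\ell)$, always passes to the dual. The counterexamples given there have bounded dimension. They leave open the possibility that, at constant rate, duality holds up to a negligible error. In that case $\MDS(\ell)$ codes would approach capacity just as their duals do.

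\begin{question}\label{q:main}
Do $\MDS(\ell)$ codes approach list decoding capacity as $\ell$ grows? More precisely, up to what radius does the $\MDS(\ell)$ property guarantee lists of polynomial size?
\end{question}

We show that the first answer is no, and we compute the radius exactly for every fixed $\ell$. All codes in this paper are linear, and list decoding is meant combinatorially: we count codewords in Hamming balls.

\subsection{Previous work}

\paragraph{Guarantees.} Every MDS code of rate $R$ has lists of constant size below the Johnson radius $1-\sqrt R$~\cite{Joh62}. The generalized Singleton bound~\cite{ST20,Rot22} shows that the radius $(1-1/\ell)(1-R)$ above is essentially optimal for list size $\ell-1$. Since $\MDS(3)$ is closed under duality~\cite{BGM22,Rot22}, every $\MDS(3)$ code has lists of size two up to radius $\frac23(1-R)$. As far as we know, $\max\{1-\sqrt R,\frac23(1-R)\}$ was the best radius known to hold for all $\MDS(\ell)$ codes, however large $\ell$ is. Particular $\MDS(\ell)$ codes, such as generic Reed--Solomon codes~\cite{BGM23}, do much better.

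\paragraph{Limitations.} Tightness of the Johnson bound has a long history; see for example~\cite{GRS00,GS03}. Recently Alrabiah, Goyal and Guruswami~\cite{AGG26} found full-length Reed--Solomon codes of constant rate with superpolynomial lists just beyond the Johnson radius. We therefore claim no novelty for $\ell=2$. Their codes cannot be $\MDS(3)$, since at constant rate that property needs fields of exponential size~\cite{BDG24}. We know of no earlier result separating $\MDS(\ell)$ codes of constant rate from capacity for $\ell\ge3$.

\subsection{Our Contributions}

For $R\in(0,1)$ put
\[
\delta_2(R)=1-\sqrt R,\qquad \delta_3(R)=2\sin\Big(\tfrac13\arcsin(1-R)\Big).
\]
For every $\ell\ge4$ put
\[
\delta_\ell(R)=
\begin{cases}
\delta_3(R) & \text{if } R\le 5/16,\\[3pt]
1-\sqrt{2-\sqrt{4-3R}} & \text{if } 5/16\le R\le R_0,\\[3pt]
\frac{5\sqrt{10}-13}{4}\,(1-R) & \text{if } R\ge R_0,
\end{cases}
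\qquad R_0=\frac{235-28\sqrt{10}}{243}\approx0.6027 .
\]

\paragraph{A higher order Johnson bound.} Our first result holds over every field, and in the stronger average-radius form.

\begin{theorem}\label{thm:upper}
Let $\ell\ge2$, let $C$ be an $(n,k)$-$\MDS(\ell)$ code with $R=k/n\in(0,1)$, and let $\eps>0$. If $L$ distinct codewords have average distance at most $(\delta_\ell(R)-\eps)n$ from some word, then $L\le 7/(\eps\sqrt R)$.
\end{theorem}

\paragraph{Tightness.} Our main result is that this radius cannot be increased, for any fixed order or rate.

\begin{theorem}\label{thm:lower}
Fix $\ell\ge2$, $R\in(0,1)$ and $\eps>0$. There is $c>0$ such that, for all sufficiently large $n$, there is an $(n,\lfloor Rn\rfloor)$-$\MDS(\ell)$ code with at least $2^{n^c}$ codewords in one Hamming ball of radius $(\delta_\ell(R)+\eps)n$. The code is over a field of characteristic two and size $2^{O(\ell n)}$.
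\end{theorem}

Together these theorems answer Question~\ref{q:main}. Some values are shown below.

\begin{center}
\begin{tabular}{l|cccc}
Rate $R$ & $1/16$ & $1/4$ & $1/2$ & $3/4$\\\hline
Johnson radius $\delta_2$ & $0.750$ & $0.500$ & $0.293$ & $0.134$\\
Previous guarantee for $\ell\ge3$ & $0.750$ & $0.500$ & $0.333$ & $0.167$\\
Exact radius for $\ell=3$ & $0.788$ & $0.558$ & $0.347$ & $0.168$\\
Exact radius for every fixed $\ell\ge4$ & $0.788$ & $0.558$ & $0.353$ & $0.176$\\
Capacity & $0.938$ & $0.750$ & $0.500$ & $0.250$
\end{tabular}
\end{center}

Three consequences are worth noting. First, $\delta_3(R)>\max\{1-\sqrt R,\frac23(1-R)\}$ at every rate. By~\cite{BGM23} and $\MDS(3)$ duality, the $\MDS(3)$ codes are exactly the MDS codes that meet the average-radius generalized Singleton bound for list size two. So optimality for lists of size two forces a code beyond the Johnson radius even at rates $R\le1/4$, where its list-of-two radius does not exceed the Johnson radius. Second, raising $\ell$ beyond four gains nothing. Third, duality fails by a constant fraction of the length. As $R\to0$, the guaranteed fraction of agreement for decoding an $\MDS(\ell)$ code is $(1+o(1))\sqrt{2R/3}$ for every $\ell\ge3$. For duals of $\MDS(\ell)$ codes it tends to $R$ as $\ell\to\infty$.

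\paragraph{Embedding into $\MDS(\ell)$ codes.} In Section~\ref{sec:distance} we define an order-$\ell$ minimum distance $d_\ell(S)$ of a code $S$. An $(n,k)$-code is $\MDS(\ell)$ exactly when $d_\ell>n-k$, so all its nonzero subcodes satisfy this inequality too. We prove a converse, up to an additive term proportional to the dimension of the subcode.

\begin{theorem}\label{thm:embed}
Let $\ell\ge2$ and $b\ge1$. Let $S\subseteq\F_Q^n$ be a code of dimension $\rho\ge1$ with
\[
d_\ell(S)\ge b+\ell\,2^\ell(\rho+\ell).
\]
Then over every extension $\F_q$ of $\F_Q$ with $q\ge\ell\,2^{\ell n+2}$, some $(n,n-b)$-$\MDS(\ell)$ code contains $S$.
\end{theorem}

Ordinary MDS codes containing a given subcode are studied in~\cite{LY26}. The parameter $d_\ell$ is in the spirit of the relaxed higher order MDS codes of~\cite{BDGZ24}.

\subsection{Proof Overview}

\paragraph{The upper bound on list size.} The usual proof of the Johnson bound applies the minimum distance to a random pair from the list. We instead take a random cycle of $t$ codewords and apply the $\MDS(t)$ property to their consecutive differences. The use of cycles is suggested by the cycle families of~\cite{BGM22}. A coordinate at which a fraction $p$ of the list is correct contributes $g_t(p)=(tp^2-p^t)/(t-1)$, and these contributions average to at most about $R$. The function $g_4$ is not convex. Passing to its convex envelope produces the linear part of $\delta_4$, and on the remaining range longer cycles never do better.

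\paragraph{Embedding.} We choose a random code containing $S$ and take a union bound over minimal violations of $\MDS(\ell)$. The difficult violations are those whose span meets $S$, since they are more likely to lie in the code. We show that there are correspondingly few of them, using a submodular function on subspaces. One ingredient is the partition of a point configuration along a flag, which Chen and Zhang~\cite{CZ25} used to list decode folded Reed--Solomon codes.

\paragraph{Large lists.} Suppose that each member of a list agrees with the received word at independent random positions, as in~\cite{GRS00}. Then cycles turn out to be the extremal relations in the span of the list. Such a list is linearly independent, however, and so has at most $n$ members. To get more we index the list by $\F_2^m$ and let the coordinates be low-degree polynomials, designed to look like the independent model to any bounded number of codewords. Low-degree lifts of a similar kind are used for the minimum distance problem in~\cite{AK14}.

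\subsection{Open Questions}

Theorem~\ref{thm:lower} fixes $\ell$ before letting $n$ grow. We do not construct a single code with large lists that is $\MDS(\ell)$ for all $\ell$ at once.

\begin{question}
Does Theorem~\ref{thm:lower} hold for codes that are $\MDS(\ell)$ for every $\ell$? Can the list size be made $2^{\Omega(n)}$?
\end{question}

It would also be interesting to know whether $\delta_\ell$ is tight for $\MDS(\ell)$ Reed--Solomon codes, and what radius is guaranteed for the row codes of MR tensor codes with two or more checks per column.

\subsection*{Organization}

Section~\ref{sec:prelim} collects the results that we quote. Section~\ref{sec:distance} introduces higher order distance. Sections~\ref{sec:johnson}, \ref{sec:embed} and~\ref{sec:lists} prove Theorems~\ref{thm:upper}, \ref{thm:embed} and~\ref{thm:lower}, respectively. Appendix~\ref{app:curve} contains an elementary calculation.

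\section{Preliminaries}\label{sec:prelim}

We write $x^+=\max\{x,0\}$. An $\MDS(\ell)$ code is $\MDS(t)$ for $2\le t\le\ell$, and it remains $\MDS(\ell)$ over every extension field. We quote two results.

\begin{theorem}[{\cite[Theorem 1.15]{BGM23}}]\label{thm:formula}
Let $A_1,\dots,A_t\subseteq[n]$ have size at most $k$, and let $G$ be a generic $k\times n$ matrix in any characteristic. Then
\[
k-\dim(G_{A_1}\cap\dots\cap G_{A_t})=\min_{\cP}\sum_{P\in\cP}\Big(k-\Big|\bigcap_{i\in P}A_i\Big|\Big),
\]
where $\cP$ ranges over the partitions of $[t]$.
\end{theorem}

A pattern $E\subseteq[\ell]\times[n]$ is \emph{regular} (for one column check and $b$ row checks) if $|E\cap(W\times T)|\le b|W|+|T|-b$ whenever $|W|\ge1$ and $|T|\ge b$. Every pattern correctable by a tensor code with these parameters is regular~\cite{GHK17}. Combined with the equivalence between MR tensor codes and $\MDS(\ell)$ codes~\cite[Theorem 1.4]{BGM22}, this gives the following.

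\begin{theorem}[\cite{GHK17,BGM22}]\label{thm:regular}
If an $(n,n-b)$-code $C$ is not $\MDS(\ell)$, then there is a nonzero $\ell\times n$ matrix whose rows lie in $C$ and sum to zero, and whose support is contained in a regular pattern.
\end{theorem}

We next describe the radii through their inverse functions. For $t\ge2$ and $p\in[0,1]$ let
\[
g_t(p)=\frac{tp^2-p^t}{t-1}.
\]
Let $\beta=(\sqrt{10}-1)/3\approx0.7208$. Let $\hat g$ be the function that equals $g_4$ on $[0,\beta]$ and is linear on $[\beta,1]$ with $\hat g(1)=1$. Put $J_2=g_2$, $J_3=g_3$, and $J_\ell=\max\{g_3,\hat g\}$ for $\ell\ge4$. The next lemma is proved in Appendix~\ref{app:curve}.

\begin{lemma}\label{lem:curve}
Let $\ell\ge2$.
\begin{enumerate}
\item The functions $g_2,g_3,\hat g$ are convex, and $\hat g\le g_4$.
\item $J_\ell$ is a convex increasing bijection of $[0,1]$, with $J_\ell(p)\ge p^2$ and $J_\ell(1-\delta_\ell(R))=R$.
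\item Every $\alpha\in(0,1)$ can be written as $\mu+(1-\mu)\alpha_0$, with $\mu,\alpha_0\in[0,1]$, so that
\[
\mu+(1-\mu)g_t(\alpha_0)\le J_\ell(\alpha)\qquad\text{for all }2\le t\le\ell .
\]
\end{enumerate}
\end{lemma}

\section{Higher order distance}\label{sec:distance}

A \emph{relation} of length $t\ge2$ is a tuple $w=(w_1,\dots,w_t)$ of vectors in $\F^n$ with sum zero. We view it as a $t\times n$ matrix with columns $w(1),\dots,w(n)$. It is \emph{primitive} if no proper nonempty subsum is zero. It is a \emph{circuit} if it has rank $t-1$. Circuits are primitive.

For a pattern $E\subseteq[t]\times[n]$ put $E_j=\{i:(i,j)\in E\}$. The \emph{weight} of a relation $w$ with support $E$ is
\[
\|w\|=\sum_{j=1}^n(|E_j|-1)^+ .
\]
It is sometimes easier to count zeros. For $v\in\F^t$ let $\zeta(v)=\min\{t-1,\#\{i:v_i=0\}\}$, which is the number of zero entries of $v$, less one if $v=0$. Then
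\begin{equation}\label{eq:zeta}
\sum_{j=1}^n\zeta(w(j))=(t-1)n-\|w\|.
\end{equation}

\begin{definition}
The \emph{order-$\ell$ distance} $d_\ell(S)$ of a nonzero code $S\subseteq\F^n$ is the minimum of $\|w\|/(t-1)$ over all circuits $w$ of length $t\le\ell$ in the span of $S$ over the algebraic closure of $\F$.
\end{definition}

The circuits of length two are the pairs $(w,-w)$ with $w\ne0$. So $d_2$ is the usual minimum distance, and $d_\ell\le d_2$.

\begin{lemma}\label{lem:primitive}
In an $(n,k)$-$\MDS(\ell)$ code, every primitive relation $w$ of length $t\le\ell$ has $\|w\|>(t-1)(n-k)$.
\end{lemma}

\begin{proof}
Let $A_i$ be the zero set of $w_i$. Since $w_i\neq0$ and the code is MDS, $|A_i|<k$. For nonempty $P\subseteq[t]$ put $A_P=\bigcap_{i\in P}A_i$, and let $C_P$ be the subcode vanishing on $A_P$. It has dimension $k-|A_P|$, and it corresponds to $V_{A_P}^\perp$ in the message space. By Theorem~\ref{thm:formula}, some partition $\cP$ of $[t]$ satisfies
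\[
\dim\sum_{i=1}^t C_{\{i\}}=\sum_{P\in\cP}\dim C_P .
\]
Since $\sum_iC_{\{i\}}\subseteq\sum_{P\in\cP}C_P$, the latter sum is direct. The vectors $\sum_{i\in P}w_i\in C_P$ add up to zero, so each of them is zero. Primitivity forces $\cP=\{[t]\}$.

Thus $\sum_iC_{\{i\}}$ has dimension $k-|A_{[t]}|$. This sum is not direct, because of $w$. Hence $\sum_i(k-|A_i|)>k-|A_{[t]}|$. Equivalently $\sum_j\zeta(w(j))<(t-1)k$, and \eqref{eq:zeta} finishes the proof.
\end{proof}

Call $E\subseteq[t]\times[n]$ \emph{$b$-sparse} if
\[
\sum_{j=1}^n(|E_j\cap W|-1)^+\le b(|W|-1)\qquad\text{for all nonempty }W\subseteq[t].
\]

\begin{lemma}\label{lem:sparse}
An $(n,n-b)$-code that is not $\MDS(\ell)$ contains a circuit of length at most $\ell$ with $b$-sparse support.
\end{lemma}

\begin{proof}
A regular pattern $E$ is $b$-sparse. Indeed, given $W$, let $T$ be the set of $j$ with $E_j\cap W\ne\emptyset$. If $|T|<b$ the inequality is trivial, and otherwise it is regularity for $W\times T$.

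Now take the matrix from Theorem~\ref{thm:regular} and choose a minimal dependent family among its nonzero rows. Rescale these rows so that they sum to zero. The result is a circuit, and its support is still $b$-sparse.
\end{proof}

A circuit of length $t$ with $b$-sparse support has weight at most $b(t-1)$. The two lemmas therefore give the following.

\begin{proposition}
For $0<k<n$, an $(n,k)$-code $C$ is $\MDS(\ell)$ if and only if $d_\ell(C)>n-k$.
\end{proposition}

\section{A higher order Johnson bound}\label{sec:johnson}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $c_1,\dots,c_L$ be the codewords and let $y$ be the word. Let $p_j$ be the fraction of the codewords that agree with $y$ at coordinate $j$. Put $\alpha=\frac1n\sum_jp_j$ and $\alpha^*=1-\delta_\ell(R)$, so that $\alpha\ge\alpha^*+\eps$.

Fix $2\le t\le\min\{\ell,4\}$. Choose $u_1,\dots,u_t\in[L]$ independently and uniformly, and put $w_i=c_{u_i}-c_{u_{i+1}}$, with indices modulo $t$. This is a relation. Up to complementation it has $2^{t-1}-1\le7$ proper nonempty subsums. Each of them involves some $c_{u_i}$ with coefficient $\pm1$, so it vanishes with probability at most $1/L$. By Lemma~\ref{lem:primitive} and \eqref{eq:zeta},
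\[
\E\sum_j\zeta(w(j))\le(t-1)\Big(k+\frac{7n}{L}\Big).
\]

On the other hand, $w_i(j)=0$ whenever $c_{u_i}$ and $c_{u_{i+1}}$ both agree with $y$ at $j$. So $\zeta(w(j))$ is at least the number of such $i$, less one if all $t$ codewords agree with $y$ at $j$. This gives $\E\,\zeta(w(j))\ge tp_j^2-p_j^t$. Therefore
\[
\frac1n\sum_jg_t(p_j)\le R+\frac7L .
\]
Apply Jensen's inequality to $g_2$, to $g_3$ if $\ell\ge3$, and to $\hat g\le g_4$ if $\ell\ge4$. We obtain $J_\ell(\alpha)\le R+7/L$.

Finally, $J_\ell$ is convex with $J_\ell(0)=0$ and $J_\ell(\alpha^*)=R$, and $\alpha^*\le\sqrt R$. Hence $J_\ell(\alpha)\ge R\alpha/\alpha^*\ge R+\eps\sqrt R$, and so $L\le7/(\eps\sqrt R)$.
\end{proof}

\section{Embedding a code into an $\MDS(\ell)$ code}\label{sec:embed}

In this section $\F=\F_q$, and we replace $S$ by its span over $\F$. Put $\Delta=d_\ell(S)-b>0$. Fix $2\le t\le\ell$ and a $b$-sparse pattern $E\subseteq[t]\times[n]$.

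\subsection{The slack of a subspace}

Let $Z=\{x\in\F^t:\sum_ix_i=0\}$. For $W\subseteq[t]$, let $Z_W$ consist of the vectors of $Z$ supported in $W$. For a partition $\cP$ of $[t]$ put $Z_\cP=\bigoplus_{P\in\cP}Z_P$. Write $\Lambda_j=Z_{E_j}$. A relation is supported in $E$ exactly when its $j$th column lies in $\Lambda_j$ for all $j$.

The \emph{slack} of a subspace $X\subseteq Z$ is
\[
\sigma(X)=b\dim X-\sum_{j=1}^n\dim(\Lambda_j\cap X).
\]
Sparsity says that $\sigma(Z_W)\ge0$ for all $W$. Since $\Lambda_j\cap Z_\cP=\bigoplus_PZ_{E_j\cap P}$, we have $\sigma(Z_\cP)=\sum_P\sigma(Z_P)$. The dimension formula for sums of subspaces gives
\begin{equation}\label{eq:submod}
\sigma(X)+\sigma(Y)-\sigma(X+Y)-\sigma(X\cap Y)=\sum_j\dim\frac{\Lambda_j\cap(X+Y)}{(\Lambda_j\cap X)+(\Lambda_j\cap Y)}\ \ge0 .
\end{equation}

We view a subspace $X$ of codimension $r$ in $Z$ as a point configuration. Let $p_1,\dots,p_t$ be the images of the standard basis vectors in $\F^t/X$. These points need not be distinct, and they span an affine space of dimension $r$. The affine span of $\{p_i:i\in W\}$ has direction space $(X+Z_W)/X$. Let $a_j=\dim(X+\Lambda_j)/X$, which is the affine dimension of $\{p_i:i\in E_j\}$ when $E_j\neq\emptyset$. Then
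\begin{equation}\label{eq:rank}
\sigma(X)=\sigma(Z)+\sum_ja_j-br .
\end{equation}

A \emph{flag} is a chain of affine subspaces $\Phi_0\subset\dots\subset\Phi_r$, where $\Phi_h$ has dimension $h$ and is spanned by some of the points. It defines a partition $\cP$ of $[t]$ into nonempty parts $P_h=\{i:p_i\in\Phi_h\setminus\Phi_{h-1}\}$, with $\Phi_{-1}=\emptyset$. Let $\nu_j$ be the number of parts meeting $E_j$, minus one, and let $\nu_j=0$ if $E_j=\emptyset$. Points taken from different parts are affinely independent, so $\nu_j\le a_j$. Applying \eqref{eq:rank} to both $X$ and $Z_\cP$ gives
\begin{equation}\label{eq:flag}
\sigma(X)=\sum_{P\in\cP}\sigma(Z_P)+\sum_j(a_j-\nu_j).
\end{equation}
Every term on the right is nonnegative. In particular $\sigma(X)\ge0$ for every subspace $X$.

\subsection{Circuits that meet $S$}

Let $w$ be a circuit supported in $E$. Its columns span $Z$. So $\varphi\mapsto\varphi(w)=(\varphi(w(j)))_{j\in[n]}$ is an isomorphism from $Z^*$ to the row space of $w$.

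\begin{lemma}\label{lem:slack}
Let $X\subset Z$ have codimension $r\ge1$. Suppose that $\varphi(w)\in S$ for every $\varphi\in Z^*$ vanishing on $X$. Then $\sigma(X)\ge\Delta/2^{r-1}$.
\end{lemma}

\begin{proof}
Let $N$ be the number of $j$ with $a_j>0$. If $\varphi\ne0$ vanishes on $X$, then $\varphi(w)$ is a nonzero word of $S$ that is zero wherever $a_j=0$. Hence
\begin{equation}\label{eq:N}
N\ge d_2(S)\ge b+\Delta .
\end{equation}
We use induction on $r$. If $r=1$, then \eqref{eq:rank} gives $\sigma(X)\ge N-b\ge\Delta$. Suppose that $r\ge2$.

\medskip\noindent\textbf{Case 1: there are exactly $r+1$ distinct points.} Then $X=Z_\cP$, where $\cP$ groups equal points together. The $r+1$ vectors $\sum_{i\in P}w_i$, for $P\in\cP$, lie in $S$. They sum to zero and have rank $r$, so they form a circuit. Its weight is at most $\sum_ja_j$. Therefore $\sum_ja_j\ge r(b+\Delta)$, and \eqref{eq:rank} gives $\sigma(X)\ge r\Delta$.

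\medskip\noindent\textbf{Case 2: some flag has a part $P$ with $X\subsetneq X+Z_P\subsetneq Z$.} By \eqref{eq:submod} and \eqref{eq:flag},
\[
\sigma(X+Z_P)\le\sigma(X)+\sigma(Z_P)\le2\sigma(X).
\]
The subspace $X+Z_P$ satisfies the hypothesis of the lemma and has smaller codimension. By induction its slack is at least $\Delta/2^{r-2}$, which gives the claim.

\medskip\noindent\textbf{Case 3: neither of the above holds.} Then in every flag, the points of each part either coincide or span the whole affine space. The parts $P_0,\dots,P_{r-1}$ lie in a hyperplane, so each of them gives a single point. Every affine subspace spanned by points belongs to some flag. Consequently,
\begin{equation}\label{eq:general}
\text{a subspace of dimension $h<r$ spanned by points contains exactly $h+1$ distinct points.}
\end{equation}

Fix a flag and let $W=P_r$. As we are not in Case 1, $W$ contains two distinct points. So $X+Z_W=Z$. Call $j$ \emph{exceptional} if
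\[
\nu_j\ne a_j\qquad\text{or}\qquad\Lambda_j\ne(\Lambda_j\cap X)+(\Lambda_j\cap Z_W).
\]
By \eqref{eq:flag}, at most $\sigma(X)-\sigma(Z_W)$ indices are of the first kind. By \eqref{eq:submod}, at most $\sigma(X)+\sigma(Z_W)$ are of the second kind. So at most $2\sigma(X)$ indices are exceptional.

We claim that $a_j\in\{0,r\}$ for every other $j$. Suppose that $0<a_j<r$. By \eqref{eq:general}, $E_j$ gives exactly $a_j+1$ distinct points. Since $\nu_j=a_j$, these lie in different parts, so at most one of them comes from $W$. Then $\Lambda_j\cap Z_W\subseteq X$. As $j$ is not exceptional, $\Lambda_j\subseteq X$, contradicting $a_j>0$.

It follows that $\sum_ja_j\ge rN-2(r-1)\sigma(X)$. By \eqref{eq:rank} and \eqref{eq:N} we get $(2r-1)\sigma(X)\ge r\Delta$. So $\sigma(X)\ge\Delta/2\ge\Delta/2^{r-1}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:embed}}

Let $H$ be a $b\times n$ matrix whose rows are independent and uniform in $S^\perp$, and let $C=\ker H\supseteq S$. We show that, with positive probability, $C$ contains no circuit of length at most $\ell$ with $b$-sparse support. The case of length two then says that $C$ has minimum distance greater than $b$. So $\dim C=n-b$ by the Singleton bound, and $C$ is $\MDS(\ell)$ by Lemma~\ref{lem:sparse}.

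Fix $t$ and $E$ as above, and fix $0\le r\le t-1$. Consider the circuits $w$ supported in $E$ whose row space meets $S$ in dimension exactly $r$. The rows of $H$ are uniform functionals on $\F^n/S$. So each such circuit lies in $C$ with probability $q^{-b(t-1-r)}$. We claim that the probability that at least one of them lies in $C$ is at most $1/(q-1)$.

Suppose first that $r=0$. There are at most $q^{\sum_j\dim\Lambda_j}\le q^{b(t-1)}$ circuits. They fall into classes of $q-1$ scalar multiples, and the members of a class lie in $C$ together. The claim follows.

Now let $r\ge1$. For each $w$ choose a surjection $\pi:Z\to\F^r$ whose coordinates form a basis of $\{\varphi\in Z^*:\varphi(w)\in S\}$. Applying $\pi$ to the columns of $w$ gives a matrix $\pi(w)$ with $r$ rows, all in $S$. There are at most $q^{r(t-1)+r\rho}$ possible pairs $(\pi,\pi(w))$. Fix a pair that occurs and let $X=\ker\pi$. The $j$th column of $w$ is then determined modulo $\Lambda_j\cap X$. So the pair arises from at most
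\[
q^{\sum_j\dim(\Lambda_j\cap X)}=q^{b(t-1-r)-\sigma(X)}
\]
circuits. By Lemma~\ref{lem:slack},
\[
\sigma(X)\ge\Delta/2^{\ell-2}\ge4\ell(\rho+\ell)\ge r(t-1)+r\rho+1 .
\]
A union bound gives probability at most $1/q$, proving the claim.

There are at most $\ell\,2^{\ell n+1}$ triples $(t,E,r)$, which is less than $q-1$. This completes the proof. \qed

\section{$\MDS(\ell)$ codes with large lists}\label{sec:lists}

\subsection{Cycles are extremal}

The following inequality is the reason that the bound of Section~\ref{sec:johnson} is tight.

\begin{lemma}\label{lem:cover}
Let $T_1,\dots,T_t$ be finite sets of size at least two, and suppose that each element of their union lies in at least two of them. Let $\tau$ be the size of the union. Then for all $p\in[0,1]$,
\[
\sum_{i=1}^tp^{|T_i|}-p^\tau\le tp^2-p^t .
\]
\end{lemma}

\begin{proof}
If $\tau\le t$, use $p^{|T_i|}\le p^2$ and $p^\tau\ge p^t$. Otherwise write $|T_i|=2+e_i$, so that $\sum_ie_i\ge2(\tau-t)\ge\tau-t$. Since $e\mapsto1-p^e$ is subadditive and nondecreasing,
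\[
\sum_i\big(p^2-p^{|T_i|}\big)=p^2\sum_i(1-p^{e_i})\ge p^2(1-p^{\tau-t})\ge p^t-p^\tau .\qedhere
\]
\end{proof}

\subsection{Splitting a functional}

Let $Q$ be a power of two. Let $\cF_d$ be the $\F_Q$-span of the multilinear monomials of degree at most $d$, viewed as functions on $\F_2^m$. An \emph{affine form} is a function $\F_2^m\to\F_2$ of degree at most one. For $\omega\in\cF_d^*$ and $\chi\in\cF_e$ with $e\le d$, define $\chi\omega\in\cF_{d-e}^*$ by $(\chi\omega)(h)=\omega(\chi h)$. Given an affine form $\lambda$, the \emph{children} of $\omega$ are $\lambda\omega$ and $(\lambda+1)\omega$, which lie in $\cF_{d-1}^*$.

\begin{lemma}\label{lem:children}
Let $d\ge2$, let $\omega\in\cF_d^*$ be nonzero, and let $\lambda$ be a uniformly random affine form.
\begin{enumerate}
\item Both children are zero with probability at most $2^{-d}$.
\item If $\omega(1)=0$, then both children are nonzero with probability at least $1/2$.
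\end{enumerate}
\end{lemma}

\begin{proof}
Let $K=\{\lambda:\lambda\omega=0\}$. This is an $\F_2$-subspace of the affine forms.

Suppose that $1\in K$, so that $\omega$ vanishes on $\cF_{d-1}$. Choose a monomial $x_I$ with $|I|=d$ and $\omega(x_I)\ne0$. If $\lambda$ is a sum of variables from $I$ that includes $x_i$, then $\lambda\,x_{I\setminus\{i\}}-x_I\in\cF_{d-1}$, and so $\lambda\notin K$. Hence $K$ has codimension at least $d$. Both children are zero when $\lambda\in K$, and both are nonzero otherwise. This proves both parts.

Suppose that $1\notin K$. Then the two children are never both zero, which proves the first part. Assume that $\omega(1)=0$. If $K$ had codimension one, it would consist of the forms vanishing at some point $z\in\F_2^m$. Then $\omega$ would vanish on every nonconstant multilinear monomial of degree at most $d$ in the forms $x_i+z_i$. Together with $1$ these span $\cF_d$, so $\omega$ would be zero. Thus $K$ has codimension at least two, and $\Pr[\lambda\in K\text{ or }\lambda+1\in K]\le1/2$.
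\end{proof}

Now let $\lambda_1,\dots,\lambda_s$ be independent uniform affine forms. For $a\in\F_2^s$, let $\chi_a=\prod_i(\lambda_i+a_i+1)\in\cF_s$ be the indicator function of the cell $\{x:\lambda_i(x)=a_i\text{ for all }i\}$. For $\omega\in\cF_{2s}^*$ put
\[
T(\omega)=\{a\in\F_2^s:\chi_a\omega\ne0\text{ in }\cF_s^*\}.
\]

\begin{lemma}\label{lem:twocells}
If $\omega\in\cF_{2s}^*$ is nonzero and $\omega(1)=0$, then $\Pr[\,|T(\omega)|<2\,]\le3\cdot2^{-s}$.
\end{lemma}

\begin{proof}
Reveal the forms one at a time. Taking children produces a binary tree with root $\omega$, whose leaves are the functionals $\chi_a\omega$. At each level, the values of the nodes at $1$ sum to $\omega(1)=0$. So if a level has exactly one nonzero node, that node vanishes at $1$. By Lemma~\ref{lem:children}(2), the probability that every level has exactly one nonzero node is at most $2^{-s}$.

Before revealing each form, mark two nonzero nodes of the current level, or all of them if there are fewer than two. By Lemma~\ref{lem:children}(1), the probability that some marked node has two zero children is at most $2\sum_{d=s+1}^{2s}2^{-d}<2\cdot2^{-s}$. If this does not happen, then every level has a nonzero node, and once a level has two nonzero nodes so do all later levels. Outside these two events we have $|T(\omega)|\ge2$.
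\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Parameters.} Let $\alpha^*=1-\delta_\ell(R)$. Choose $\alpha>0$ with $\alpha^*-\eps/2\le\alpha<\alpha^*$, so that $J_\ell(\alpha)<R$. Choose $0<\eta\le\min\{\eps/2,(R-J_\ell(\alpha))/4\}$. Take $\mu$ and $\alpha_0$ from Lemma~\ref{lem:curve}(3). Choose an integer $s$ with $2^s\ge3\ell/\eta$, and put $Q=2^s$. None of these depends on $n$. Finally let $m=\lfloor n^{1/(4s)}\rfloor$ and
\[
\Omega=\{\omega\in\cF_{2s}^*:\omega(1)=0\},\qquad\rho=\dim\Omega\le(m+1)^{2s}=O(\sqrt n).
\]

\paragraph{A random coordinate.} We sample $f\in\cF_{2s}$ as follows. With probability $\mu$, set $f=0$. Otherwise sample $\lambda_1,\dots,\lambda_s$, and \emph{switch off} each $a\in\F_2^s$ independently with probability $\alpha_0$. Put $h_a=0$ if $a$ is switched off, and otherwise choose $h_a\in\cF_s$ uniformly and independently. Set $f=\sum_a\chi_ah_a$. Each $x\in\F_2^m$ lies in exactly one cell, so
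\begin{equation}\label{eq:agree}
\Pr[f(x)=0]\ge\mu+(1-\mu)\alpha_0=\alpha .
\end{equation}

Let $2\le t\le\ell$, and let $\omega_1,\dots,\omega_t\in\Omega$ be nonzero with sum zero. We claim that
\begin{equation}\label{eq:expect}
\frac1{t-1}\,\E\,\zeta\big(\omega_1(f),\dots,\omega_t(f)\big)\le J_\ell(\alpha)+2\eta .
\end{equation}

Condition on the second branch of the sampling and on the forms $\lambda_i$, and write $T_i=T(\omega_i)$. By Lemma~\ref{lem:twocells}, all $T_i$ have size at least two, except with probability at most $3\ell2^{-s}\le\eta$. Suppose that they do. Since $\sum_i\chi_a\omega_i=0$, each element of $\bigcup_iT_i$ lies in at least two of the sets. Let $\tau=|\bigcup_iT_i|$.

We have $\omega_i(f)=\sum_{a\in T_i}(\chi_a\omega_i)(h_a)$. This is zero if all of $T_i$ is switched off, and it is uniform in $\F_Q$ otherwise. So $\omega_i(f)=0$ with probability at most $\alpha_0^{|T_i|}+1/Q$, and all $t$ values vanish with probability at least $\alpha_0^\tau$. By Lemma~\ref{lem:cover}, the conditional expectation of $\zeta/(t-1)$ is at most $g_t(\alpha_0)+2/Q\le g_t(\alpha_0)+\eta$.

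In all other cases we use $\zeta/(t-1)\le1$. The left side of \eqref{eq:expect} is therefore at most $\mu+(1-\mu)g_t(\alpha_0)+2\eta$. Lemma~\ref{lem:curve}(3) now gives \eqref{eq:expect}.

\paragraph{The subcode.} Sample $f_1,\dots,f_n$ independently. There are at most $\ell Q^{\rho\ell}=2^{O(\sqrt n)}$ tuples $(\omega_i)$ as above, and there are $2^m$ points $x$. By Hoeffding's inequality, each of the following estimates fails with probability at most $e^{-2\eta^2n}$ for a given tuple or point. So for large $n$ we can fix $f_1,\dots,f_n$ such that
\begin{align}
\sum_j\zeta\big(\omega_1(f_j),\dots,\omega_t(f_j)\big)&\le(t-1)(R-\eta)n&&\text{for every such tuple,}\label{eq:tuples}\\
\#\{j:f_j(x)=0\}&\ge(\alpha-\eta)n&&\text{for every }x\in\F_2^m.\label{eq:points}
\end{align}
Here we used $J_\ell(\alpha)+3\eta\le R-\eta$. Define
\[
S=\{(\omega(f_1),\dots,\omega(f_n)):\omega\in\Omega\}\subseteq\F_Q^n .
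\]
The case $t=2$ of \eqref{eq:tuples} shows that the map $\Omega\to S$ is injective, so $\dim S=\rho$. By \eqref{eq:zeta} and \eqref{eq:tuples}, every relation of $t\le\ell$ nonzero words of $S$ has weight at least $(t-1)(1-R+\eta)n$.

The same bound holds for a circuit $w$ over the algebraic closure. To see this, consider the relations in $S$ whose support is contained in that of $w$. They form a vector space over $\F_Q$, whose span over the algebraic closure contains $w$. So for each $i$, the relations with $i$th row zero form a proper subspace. A vector space over $\F_Q$ is not a union of $t\le Q$ proper subspaces. Hence one of these relations has all rows nonzero, and its weight is at most $\|w\|$. We conclude that
\[
d_\ell(S)\ge(1-R+\eta)n .
\]

\paragraph{The code and its list.} Let $b=n-\lfloor Rn\rfloor$. Then $d_\ell(S)\ge b+\eta n-1$, while $\rho=O(\sqrt n)$. For large $n$, Theorem~\ref{thm:embed} gives an $(n,\lfloor Rn\rfloor)$-$\MDS(\ell)$ code $C\supseteq S$ over an extension of $\F_Q$ of size $2^{O(\ell n)}$.

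For $x\in\F_2^m$, the functional $f\mapsto f(x)-f(0)$ lies in $\Omega$, and different points give different functionals. So the words
\[
c_x=\big(f_j(x)-f_j(0)\big)_{j\in[n]}
\]
are $2^m$ distinct codewords of $C$. Let $y=(-f_j(0))_{j\in[n]}$. Then $c_x$ agrees with $y$ at $j$ exactly when $f_j(x)=0$. By \eqref{eq:points}, every $c_x$ is within distance $(1-\alpha+\eta)n\le(\delta_\ell(R)+\eps)n$ of $y$. The theorem follows with $c=1/(5s)$. \qed

\appendix

\section{Proof of Lemma~\ref{lem:curve}}\label{app:curve}

\paragraph{Part 1.} We have $g_2(p)=p^2$ and $g_3''(p)=3-3p\ge0$. Also $g_4''(p)=(8-12p^2)/3$ is positive on $[0,\beta]$. Next,
\[
\frac{1-g_4(p)}{1-p}=\frac{(1+p)(3-p^2)}{3}.
\]
The derivative of the right side is $(3-2p-3p^2)/3$. So its maximum on $[0,1]$ is attained at $p=\beta$, and equals $\kappa=(52+20\sqrt{10})/81$. The line $1-\kappa(1-p)$ therefore lies below $g_4$ on $[0,1]$ and is tangent to it at $\beta$. This line is $\hat g$ on $[\beta,1]$. Hence $\hat g$ is convex and $\hat g\le g_4$.

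\paragraph{Part 2.} For $t\ge3$,
\begin{equation}\label{eq:gt}
g_t(p)=p^2+p^2(1-p)\,\frac{1+p+\dots+p^{t-3}}{t-1}.
\end{equation}
So $g_3\ge g_2$, and $g_4(p)-g_3(p)=p^2(1-p)(2p-1)/6$. On $[\beta,1]$ the convex function $g_3$ lies below the linear function $\hat g$, because it does so at both endpoints. For $\ell\ge4$, then, $J_\ell$ equals $g_3$ on $[0,1/2]$, equals $g_4$ on $[1/2,\beta]$, and equals $1-\kappa(1-p)$ on $[\beta,1]$. For every $\ell$, the function $J_\ell$ is convex, continuous and strictly increasing from $0$ to $1$.

It remains to invert the pieces. We have $1-g_3(1-x)=(3x-x^3)/2$, which equals $\sin3\theta$ when $x=2\sin\theta$. This gives $\delta_3$. The equation $g_4(p)=R$ gives $p^2=2-\sqrt{4-3R}$. Finally $1/\kappa=(5\sqrt{10}-13)/4$, and the breakpoints are $g_3(1/2)=5/16$ and $1-\kappa(1-\beta)=R_0$.

\paragraph{Part 3.} Let $p\le\beta$. Then $p^i\le p^2\le(1+p)/3$ for all $i\ge2$. So for $t\ge4$,
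\[
1+p+\dots+p^{t-3}\le(1+p)\Big(1+\frac{t-4}{3}\Big)=\frac{(1+p)(t-1)}{3},
\]
and \eqref{eq:gt} gives $g_t(p)\le g_4(p)$.

If $\ell\le3$ or $\alpha\le\beta$, we may therefore take $\mu=0$ and $\alpha_0=\alpha$. Otherwise take $\alpha_0=\beta$, and choose $\mu$ with $\alpha=\mu+(1-\mu)\beta$. Since $\beta\ge1/2$, we have $g_t(\beta)\le g_4(\beta)$ for all $t\ge2$. Hence
\[
\mu+(1-\mu)g_t(\beta)\le\mu+(1-\mu)g_4(\beta)=\hat g(\alpha)=J_\ell(\alpha),
\]
as required. \qed

\end{document}
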